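# Determining the Security Boundary of Data Reconstruction without Neuron Exclusivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A data reconstruction attack tries to recover a training batch from its average gradient. For ReLU classifiers, Pan et al. gave a reconstruction guarantee when every sample has exclusively activated neurons in every layer, and an impossibility result for batches larger than a narrow first layer. They left the remaining activation states open. In their attack, exclusivity reveals the activation patterns and the loss vectors, after which the inputs solve a linear system.

We prove that, for almost all parameters and inputs, full column rank of this linear system already implies that the gradient determines every input and label. The attacker needs neither exclusivity nor knowledge of the patterns and loss vectors. The theorem holds at any depth, for convolutional networks without pooling, and for partially observed gradients. For fully-connected networks whose first layer is narrower than the input, we obtain the exact boundary. For almost all parameters, an affinely independent batch of size $M$ is determined if and only if its first-layer gradient has rank $M$. These results are information-theoretic: the resulting attack is an exhaustive search.

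## 1 Introduction

In distributed learning, a client often shares the gradient of its loss on a private batch. Optimization-based attacks can recover recognizable samples from this gradient [2, 3]. When such an attack fails, however, the client cannot tell whether the gradient hides the batch or the optimizer has merely missed it.

Pan, Zhang, Yan, Zhu and Yang [1] studied this question for fully-connected ReLU networks (FCNs). They call a neuron *exclusively activated* (an ExAN) if exactly one sample of the batch activates it. Their main theorem assumes *sufficient exclusivity*: each sample has two ExANs in the last hidden layer and one in every other hidden layer. It gives exact labels and an error bound for the inputs. Their second theorem gives non-uniqueness when the batch size $M$ exceeds the first-layer width $d_1$ and $d_1$ is smaller than the input dimension $d_0$.

The gap between the two conditions is large. If samples activate neurons independently with probability $1/2$, first-layer ExANs disappear at $M\approx\log_2 d_1$, while the impossibility result starts at $M=d_1+1$. The status of the remaining states is posed as an open question in [1].

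**Our Work.** We replace exclusivity by a rank condition and make three contributions.

**(1) Reconstruction without Exclusivity.** Suppose the gradient would determine the inputs through a linear system if the activation patterns and loss vectors were given. Then, outside a null set, it determines the inputs and labels with nothing given (Theorem 1). Reconstruction is Lipschitz stable under noise. Apart from the biases and the last layer, $Md_0$ gradient entries suffice. Weight sharing, identified in [1] as the obstacle to analyzing convolutional networks (CNNs), is allowed.

**(2) The Exact Boundary.** For FCNs with $d_1<d_0$, we decide every activation state of every affinely independent batch, for almost all parameters (Theorem 2). The answer depends only on the activation patterns. For one hidden layer it is an explicit combinatorial condition, which becomes Hall's marriage condition when there are more classes than samples.

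**(3) Batches Larger than Every Layer.** In networks with $P$ parameters, we exhibit open sets on which almost every batch of size $(1-o(1))P/d_0$ is determined, although it has no ExAN (Proposition 2). This size is asymptotically optimal and is quadratic in the width.

## 2 Related Work

**Data Reconstruction Attack.** Dividing a first-layer weight gradient by its bias gradient recovers a single input [4]. The same division works at an ExAN of a batch [5]. Shariati and Alambardar Meybodi [6] subtract each recovered sample and repeat. This peeling succeeds only if the first-layer activation table has a nonsingular triangular $M\times M$ submatrix, up to reordering.

SPEAR [7] recovers batches with $M\le\min(d_0,d_1)$ in exponential time. It uses a rank-$M$ factorization of the first-layer gradient together with sufficiently many zeros in one factor. Later work improves its scalability [8] or uses the same subspaces to regularize gradient matching [9]. Theorem 2 shows that the rank assumption alone implies uniqueness, with no zeros required.

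**Identifiability of Training Data.** R-GAP [10] gives a rank analysis for a single sample. Wang, Lee and Lei [11] prove approximate recovery from the gradient of a wide random network. Training data can also be identified from trained weights, for polynomial activations [12] and, by a dimension count, for analytic activations under anchored weight decay [13]. Neither of these two results covers ReLU. To our knowledge, no earlier work gives a necessary and sufficient condition for global uniqueness in deep ReLU networks.

**Origins of the Tools.** Our main tool is Ax's theorem [14], used in the manner familiar from the study of atypical intersections [15]. Passing from a generic coincidence to equality of tangent spaces follows the spirit of Connelly's argument in rigidity theory [16]. Comparing the singularities of sigmoidal sums [17] and expanding a ReLU network over paths [18] are standard in parameter identifiability. The perturbation in Theorem 2(c) is that of [1].

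## 3 Preliminary

**Networks.** Let $\sigma$ be the ReLU. A network with $H\ge1$ hidden layers and $K\ge2$ classes computes

$$z^1=W_0x+b_0,\qquad z^{l+1}=W_l\,\sigma(z^l)+b_l\quad(1\le l\le H),$$

where $x\in\mathbb R^{d_0}$, $z^l\in\mathbb R^{d_l}$, and $z^{H+1}\in\mathbb R^K$ holds the logits. We call the architecture *admissible* if:

- Each entry of $W_l$ is a weight parameter or a fixed zero, and each entry of $b_l$ is a bias parameter.
- Parameters are shared only within a single $W_l$ or a single $b_l$, and no weight occurs twice in one row.
- The entries of $W_H$ and $b_H$ are distinct parameters.

This includes FCNs, and CNNs with strides and zero padding but no pooling. The parameter vector is $\theta\in\mathbb R^P$. The loss and the *loss vector* at logits $u$ and label $y$ are

$$\ell(u,y)=\log\sum_c e^{u_c}-u_y,\qquad g(u,y)=\nabla_u\ell=\operatorname{softmax}(u)-e_y .$$

Loss vectors lie in $\mathbf 1^\perp\subset\mathbb R^K$. We write $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$.

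**Activation Patterns.** A *pattern* $D=(D_1,\dots,D_H)$ is a list of diagonal $0/1$ matrices. The pattern of an input records which pre-activations are positive. Replacing each ReLU layer by $D_l$ turns the logits into the polynomial map

$$f_D(\theta,x)=L_D(\theta)x+c_D(\theta),\qquad L_D=W_HD_H\cdots W_1D_1W_0 .$$

The matrix $L_D$ involves no biases, and $c_D$ is linear in the biases.

A *state* $s=(D^m,y_m)_{m=1}^M$ assigns a pattern and a label to each sample. Put $n=Md_0$ and stack the inputs into $X=(x_1,\dots,x_M)\in\mathbb R^n$. Define

$$\Lambda_s(\theta,X)=\sum_{m=1}^M\ell\big(f_{D^m}(\theta,x_m),y_m\big).$$

This function is analytic on all of $\mathbb R^{P+n}$. The average gradient of a batch is $\overline G=\frac1M\nabla_\theta\Lambda_s$, where $s$ is its own state.

**From Gradient Equation to Linear System.** Let $\Omega$ be a set of parameters, let $w$ be the corresponding part of $\theta$, and put $F_s=\nabla_w\Lambda_s$. For free vectors $g=(g_1,\dots,g_M)$ in $\mathbf 1^\perp$, define

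$$\xi_s(\theta,g)=\big(L_{D^m}(\theta)^{T}g_m\big)_{m=1}^M\in\mathbb R^n,\qquad B_s(\theta,g)=(\partial_w\xi_s)^T\in\mathbb R^{|\Omega|\times n}.$$

With $g$ set to the loss vectors at $(\theta,X)$, the chain rule gives

$$\nabla_X\Lambda_s=\xi_s(\theta,g),\qquad F_s(\theta,X)=B_s(\theta,g)X+\gamma_s(\theta,g).\tag{1}$$

Here $\gamma_s=\nabla_w\sum_m\langle g_m,c_{D^m}\rangle$, with $g$ held fixed. The second equation is the linear system solved in [1]. We call $B=B_s(\theta,g)$, at the true state and loss vectors, the *coefficient matrix* of the batch.

## 4 Overview of Analytic Framework

**Threat Model.** The attacker knows the architecture and $\theta$. It observes the entries $\overline G_\Omega$ of the average gradient, where $\Omega$ *contains all biases and all of $W_H$*. It does not know the patterns, labels or loss vectors, and its running time is unrestricted.

**Definition 1.** A labelled batch of size $M$ is *determined* if every labelled batch of size at most $M$ with the same $\overline G_\Omega$ is a reordering of it.

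For a determined batch, the attacker also learns $M$, as the smallest size that explains the observation.

**Summary of Key Results.** The table compares the conditions under which reconstruction is guaranteed.

| | Condition | Batch size | Guarantee | Efficient |
|---|---|---|---|---|
| Pan et al. [1] | ExANs in every layer | $\le d_1$ | error bound | yes |
| Peeling [6] | triangular submatrix | $\le d_1$ | exact | yes |
| SPEAR [7] | rank $M$ and enough zeros | $\le\min(d_0,d_1)$ | exact | no |
| Theorem 1 | $\operatorname{rank}B=Md_0$ | up to $(1-o(1))P/d_0$ | exact and stable | no |

For FCNs, each of the first three conditions implies the last one almost everywhere (Section 6). All proofs are in Appendix A.

## 5 Reconstruction under Full Rank

For two labelled batches of size $M$, let $\operatorname{dist}$ be the minimum over reorderings of $\|X'-X\|_2+\mathbf 1[Y'\ne Y]$.

**Theorem 1 (Reconstruction without Exclusivity).** *Fix an admissible architecture and a batch size $M$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^{P+n}$ such that the following holds for all $(\theta,X)\notin\mathcal N$, all labels $Y$, and all observed sets $\Omega$.*

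*(a) If $\operatorname{rank}B=Md_0$, the batch is determined.*

*(b) If $\operatorname{rank}B=Md_0$ and $\mathcal X\subset\mathbb R^{d_0}$ is compact, there is a constant $C=C(\theta,X,Y,\Omega,\mathcal X)$ such that every batch $(X',Y')$ of size $M$ with inputs in $\mathcal X$ satisfies*

$$\operatorname{dist}\big((X',Y'),(X,Y)\big)\le C\,\big\|\overline G_\Omega(X',Y')-\overline G_\Omega(X,Y)\big\|_2 .$$

*(c) If $|\Omega|<Md_0$ or $\operatorname{rank}B<M(d_0-K+1)$, a continuum of batches share the same $\overline G_\Omega$.*

The theorem applies with probability one whenever $(\theta,X)$ has a density. For example, it applies to any trained model and any data after an arbitrarily small Gaussian perturbation of both.

Part (b) yields a deterministic attack. Suppose the inputs lie in $\mathcal X$ and the gradient is observed with error at most $\eta$. Enumerate the labelled batches of size $M$ on an $h$-net of $\mathcal X$, and return the one whose gradient fits best. The gradient is Lipschitz near $X$, so the output is within distance $O(\eta+h)$ of the true batch for small $h$. Its labels are exact once this distance is below $1$. More generally, (b) shows that any attack which matches the gradient closely has found the true batch.

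**Ruling Out Other Solutions.** The difficulty is that a competing batch may have entirely different patterns and loss vectors. Call $s$ a *full-rank state* if $B_s(\theta,g)$ has rank $n$ for some $\theta$ and some $g\in(\mathbf 1^\perp)^M$. Call $(s',X')$ *equivalent* to $(s,X)$ if, after a reordering, the inputs and labels agree and $f_{D'^m}\equiv f_{D^m}$ for every $m$. If (a) failed on a non-null set, Sard's theorem would produce a competitor that depends analytically on $(\theta,X)$. The following proposition excludes this.

**Proposition 1.** *Let $s$ be a full-rank state and $s'$ any state of the same size. Let $V\subset\mathbb R^{P+n}$ be open, and let $X':V\to\mathbb R^n$ be analytic with*

$$F_s(\theta,X)=F_{s'}\big(\theta,X'(\theta,X)\big)\quad\text{on }V.\tag{2}$$

*Then $(s',X'(\theta,X))$ is equivalent to $(s,X)$ at almost every point of $V$.*

The proof has three ingredients.

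1. Symmetry of the Hessian shows that the competitor stays fixed when $w$ moves along a level set of $\nabla_X\Lambda_s$.
2. On that level set, Ax's theorem lets us vary the exponentials in the softmax separately from $w$. It follows that the two batches have the same output-bias gradient for *every* value of the biases.
3. Unique factorization then matches the samples one by one, together with their patterns.

**Few Gradient Entries.** A matrix of rank $n$ has $n$ independent rows. So, outside $\mathcal N$, if the full gradient satisfies the rank condition, some $Md_0$ weight entries together with the biases and the last layer determine the batch. By (c), fewer than $Md_0$ entries in total do not.

**Extension to Convolutional Neural Networks.** Let $W_l$ be an observed dense layer without sharing, such as the first layer of a classifier head. Let $\delta_m$ be the gradient of the $m$-th loss with respect to $z^{l+1}$. Let $R_m$ be the Jacobian, with respect to $x_m$, of the input of this layer. The $W_l$-block of $B\dot X$ is $\sum_m\delta_m(R_m\dot x_m)^T$.

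Hence $\operatorname{rank}B=Md_0$ whenever the $\delta_m$ are linearly independent and each $R_m$ is injective. Theorem 1 then determines the images themselves, even though the feature extractor is assumed only to be locally injective.

**Batches Larger than Every Layer.** The rank condition can draw on all layers, so the width does not limit the batch size.

**Proposition 2.** *Consider an FCN with $H=2$, $d_0\ge2$, $d_1\ge2d_0$ and $d_2\ge2$, and observe the full gradient. For $M=\lfloor d_1/d_0\rfloor d_2$, there is a nonempty open set of pairs $(\theta,X)$ on which no neuron is an ExAN and almost every batch is determined.*

If $d_1=d_2\to\infty$ with $d_0$ and $K$ fixed, then $M=(1-o(1))P/d_0$. By Theorem 1(c), almost no batch larger than $P/d_0$ is determined.

## 6 The Exact Boundary for Fully-Connected Networks

In this section the network is an FCN and the full gradient is observed. Let $A\in\mathbb R^{d_1\times M}$ have columns

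$$a_m=D_1^mW_1^T\cdots D_H^mW_H^Tg_m .$$

The first-layer gradient, including its bias column, is then $\frac1M\sum_m a_m(x_m^T,1)$. Call the patterns $(D^m)_{m\le M}$ *independent* if $A$ has rank $M$ for some weights and some $g\in(\mathbf 1^\perp)^M$. This is a property of the patterns alone.

**Theorem 2 (Exact Security Boundary).** *Let $x_1,\dots,x_M$ be any affinely independent inputs. For almost every $\theta$ and all labels:*

*(a) The first-layer gradient has rank $M$ if and only if the patterns of the batch are independent.*

*(b) If the patterns are independent, the batch is determined.*

*(c) If they are not independent and $d_1<d_0$, the gradient is constant on an affine space of batches through $X$ of dimension at least $(M-\operatorname{rank}A)(d_0-d_1)>0$.*

No randomness of the data is assumed here, so quantized inputs are covered. The hypothesis $d_1<d_0$ is also that of the impossibility theorem in [1]. Under it, (b) and (c) decide every state of an affinely independent batch.

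**Reading the Boundary from the Patterns.** Let $\mathsf D_l\in\{0,1\}^{d_l\times M}$ be the *activation table* of layer $l$, whose $m$-th column is the diagonal of $D_l^m$. Layer $l$ satisfies *Hall's condition* if every set $S$ of samples jointly activates at least $|S|$ of its neurons.

**Proposition 3.**

*(a) For $H=1$, the patterns are independent if and only if*

$$d_1-|I|+(K-1)\operatorname{rank}\mathsf D_1[I,S]\ge|S|$$

*for all sets $I$ of neurons and $S$ of samples. For $K=2$ this says $\operatorname{rank}\mathsf D_1=M$. For $K>M$ it is Hall's condition.*

*(b) For any $H$, Hall's condition at layer 1 is necessary for independence. Each of the following is sufficient:*

- *Every sample activates a neuron in every layer, some $\mathsf D_l$ has rank $M$, and layers $1,\dots,l-1$ satisfy Hall's condition.*
- *$K>M$ and all layers satisfy Hall's condition.*

Sufficient exclusivity places an identity submatrix in $\mathsf D_1$, and successful peeling places a triangular one there. Both are special cases of (b) with $l=1$. SPEAR assumes $\operatorname{rank}A=M$ outright.

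**Corollary 1 (Random Initialization).** *Let all parameters be independent with symmetric densities.*

*(a) If $K>M$ and every hidden width is at least $d\ge2M$, any fixed affinely independent batch is determined with probability at least $1-HM\exp\big(-(d-2M)^2/(2d)\big)$.*

*(b) Suppose the entries of $(W_0,b_0)$ are i.i.d. Gaussian, the vectors $(x_m,1)$ are pairwise orthogonal, and $M\le d_1$. For any $K$, the batch is determined with probability at least $1-o_{d_1}(1)-M\sum_{l=2}^H2^{-d_l}$.*

In (b), a given sample has a first-layer ExAN with probability at most $d_12^{-M}$. The guaranteed batch size therefore rises from about $\log_2d_1$ to $d_1$, which cannot be exceeded when $d_1<d_0$.

## 7 Discussions

**On the Remaining States.** For general architectures, Theorem 1 leaves open the range $M(d_0-K+1)\le\operatorname{rank}B<Md_0$. One might hope to close it by testing the Jacobian of the gradient with respect to $X$. The following example shows that this test is insufficient.

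Take $H=d_0=d_1=1$ and $K=M=2$, with labels $(2,1)$ and the neuron active on both samples. Let $\varsigma$ be the logistic function, let $u(x)$ be the first logit minus the second, and put $a=u(x_1)$ and $a'=-u(x_2)$. For generic parameters, the gradient is an injective linear function of

$$\big(\varsigma(a)-\varsigma(a'),\ a\varsigma(a)+a'\varsigma(a')\big).$$

The function $a\varsigma(a)$ takes some negative value at two non-critical points $a_1\ne a_2$. The displayed map is a local diffeomorphism at both $(a_1,a_1)$ and $(a_2,a_2)$, with the same image. For an open set of parameters, the neuron is active on all the inputs involved. An open set of batches is thus locally unique but not determined.

**Limitations & Future Directions.** We do not improve the running time of [1]. Its attack is efficient on the states it covers, whereas our search is exponential. The constant in Theorem 1(b) is not explicit, so it does not specify a safe noise level. The proof uses the softmax cross-entropy loss and generic biases, and it does not cover exactly zero biases, pooling or normalization layers. Which determined batches can be recovered in polynomial time remains open.

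## 8 Conclusion

Neuron exclusivity makes reconstruction easy, but uniqueness does not depend on it. Almost everywhere, the gradient determines a batch whenever the associated linear system has full column rank. For affinely independent batches in an FCN with a narrow first layer, this condition is also necessary.

## References

[1] X. Pan, M. Zhang, Y. Yan, J. Zhu, M. Yang. Exploring the security boundary of data reconstruction via neuron exclusivity analysis. arXiv:2010.13356.

[2] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. NeurIPS, 2019.

[3] J. Geiping, H. Bauermeister, H. Dröge, M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? NeurIPS, 2020.

[4] L. T. Phong et al. Privacy-preserving deep learning via additively homomorphic encryption. IEEE Trans. Inf. Forensics Secur., 2018.

[5] F. Boenisch et al. When the curious abandon honesty: Federated learning is not private. arXiv:2112.02918.

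[6] S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659.

[7] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.

[8] Bakarsky et al. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200.

[9] K. Bouros, A. P. Liavas. Gradient inversion through linear and affine subspace constraints. arXiv:2611.13976.

[10] J. Zhu, M. Blaschko. R-GAP: Recursive gradient attack on privacy. ICLR, 2021.

[11] Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. arXiv:2212.03714.

[12] Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723.

[13] E. Tansley, C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.

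[14] J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 1971.

[15] J. Kirby. The theory of the exponential differential equations of semiabelian varieties. arXiv:0708.1352.

[16] R. Connelly. Generic global rigidity. Discrete Comput. Geom. 33, 2005.

[17] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.

[18] P. Stock, R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. Constr. Approx., 2023.

[19] S. Lang. *Algebra*, 3rd ed. Chapter VIII, §5.

[20] R. Rado. A theorem on independence relations. Quart. J. Math. 13, 1942. For the defect form, see J. Oxley, *Matroid Theory*, 2nd ed., §11.2.

[21] J. Komlós. On the determinant of (0,1) matrices. Studia Sci. Math. Hungar. 2, 1967.

## Appendix A. Omitted Proofs for Analytic Results

We repeatedly use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set. States are *not* required to agree with the signs of the pre-activations. This lets us treat all competitors at once, including those on activation boundaries. Write $J_s=\partial_XF_s\in\mathbb R^{|\Omega|\times n}$.

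### A.1 Four lemmas

We use the following case of Ax's theorem [14, Theorem 3].

> Let $v_1,\dots,v_r$ be real-analytic functions on a connected open subset of $\mathbb R^k$, and suppose no nontrivial rational combination of them is constant. Let $\rho$ be the generic rank of their Jacobian. Then $\mathbb R(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+\rho$ over $\mathbb R$.

**Lemma 1.** *Let $\mathcal F\subset\mathbb R^q$ be a connected analytic submanifold of dimension $k$. Let $v_1,\dots,v_r$ be polynomials with no nontrivial rational combination constant on $\mathcal F$. Then the functions $w_1,\dots,w_q,e^{v_1},\dots,e^{v_r}$ on $\mathcal F$ generate a field of transcendence degree at least $k+r$.*

*Proof.* Work in a chart. The field $\mathbb R(v,e^v)$ has transcendence degree at least $r+\rho$. The differentials of its elements lie in the span of the $dv_j$, which has dimension $\rho$ over the meromorphic functions.

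The $dw_i$ span a space of dimension $k$. We can therefore adjoin $k-\rho$ coordinates $w_i$, one at a time, each with differential outside the span obtained so far. A function algebraic over a field has its differential in the span of that field's differentials, as one sees by differentiating its minimal polynomial. Each adjoined coordinate thus raises the transcendence degree by one. ∎

**Lemma 2.** *Let $s$ be a full-rank state.*

*(i) If $\lambda_1,\dots,\lambda_M\in\mathbb R^K$ are not all zero, then $\sum_m\langle\lambda_m,f_{D^m}(\theta,x_m)\rangle$ is a nonconstant polynomial.*

*(ii) Let $Q(\theta,X,g)$ be a polynomial that is not identically zero for $g\in(\mathbf 1^\perp)^M$. After substituting the loss vectors of $s$, it is nonzero for almost every $(\theta,X)$.*

*(iii) The matrices $B_s$ and $J_s$ have rank $n$ for almost every $(\theta,X)$.*

*Proof.* (i) Full rank forces $L_{D^m}\not\equiv0$ for each $m$. Write $L_{D^m}=W_HR_m$, where $R_m\not\equiv0$ does not involve $W_H$. The derivative of the sum with respect to $x_m$ is $\lambda_m^TW_HR_m$, which is not identically zero when $\lambda_m\ne0$.

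(ii) By (i) and Lemma 1 with $\mathcal F=\mathbb R^{P+n}$, the coordinates of $(\theta,X)$ and the $MK$ exponentials of the logits are algebraically independent. The substitution $g_m=t_m/\langle\mathbf 1,t_m\rangle-e_{y_m}$, for positive vectors $t_m$, covers an open subset of $(\mathbf 1^\perp)^M$. It therefore turns $Q$ into a nonzero rational function of $(\theta,X,t)$. Replacing $t$ by the exponentials of the logits gives a nonzero analytic function.

(iii) For $B_s$, apply (ii) to a nonzero maximal minor. For $J_s$, put $p_m=g_m+e_{y_m}$ and $\Sigma_m=\operatorname{diag}(p_m)-p_mp_m^T$. Differentiating (1) gives

$$J_s\dot X=B_s\dot X+\sum_m\big(\partial_wf_{D^m}(\theta,x_m)\big)^T\Sigma_mL_{D^m}\dot x_m .\tag{3}$$

Regard the right side as a polynomial in free variables $(\theta,X,g)$. Choose weights and $g$ for which $B_s$ has rank $n$, and set $X$ and all biases to zero.

The matrix $B_s$ does not depend on $X$ or the biases, and its rows indexed by biases vanish. At the chosen point, the derivatives of $f_{D^m}$ with respect to weights also vanish. So the weight rows of $J_s$ equal those of $B_s$ and have rank $n$. Now apply (ii) to a maximal minor of $J_s$. ∎

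**Lemma 3.** *If $\Pi c_D\equiv\Pi c_{D'}$ as polynomials in $\theta$, then $f_D\equiv f_{D'}$.*

*Proof.* Call a path from a hidden neuron to an output *active* if $D$ activates all its hidden neurons. Its monomial is the bias of its first neuron times the weights along it. The $j$-th coordinate of $c_D$ is the $j$-th output bias plus the sum of the monomials of the active paths ending at output $j$.

A monomial determines its path. Indeed, its factor from $W_H$ identifies the last edge. Each earlier edge is then identified because different layers use different weights and no weight occurs twice in a row.

Hence the difference of the first two coordinates of $c_D$ determines the active paths ending at output 1. Since $W_H$ is dense, it determines all active paths. These determine both $c_D$ and $L_D$. ∎

**Lemma 4.** *Suppose $\sum_{m=1}^Mg(u_m+\beta,y_m)=\sum_{m=1}^Mg(u'_m+\beta,y'_m)$ for all $\beta\in\mathbb R^K$. Then the multisets $\{\Pi u_m\}$ and $\{\Pi u'_m\}$ are equal.*

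*Proof.* The two sums of losses have the same gradient in $\beta$, so they differ by a constant. Exponentiate and put $\tau=e^\beta$ coordinatewise. For some $\kappa>0$,

$$\prod_m\tau_{y'_m}\langle e^{u_m},\tau\rangle=\kappa\prod_m\tau_{y_m}\langle e^{u'_m},\tau\rangle .$$

This is a polynomial identity in $\tau$. Since $K\ge2$, no form $\langle e^u,\tau\rangle$ is a multiple of a coordinate. Unique factorization matches the forms $\langle e^{u_m},\tau\rangle$ and $\langle e^{u'_m},\tau\rangle$ up to order and scalars. Finally, $e^u$ and $e^{u'}$ are proportional exactly when $\Pi u=\Pi u'$. ∎

### A.2 Proof for Proposition 1

By Lemmas 2 and 3, almost every point $(\theta^0,X)\in V$ has the following properties.

- **(G1)** Both $B_s$ and $J_s$ have rank $n$.
- **(G2)** Whenever $f_D\not\equiv f_{D'}$, the linear maps sending the biases to $\Pi c_D$ and to $\Pi c_{D'}$ differ at the weights of $\theta^0$.
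- **(G3)** For every label vector $\tilde y\ne y$, we have $\sum_m\langle e_{\tilde y_m}-e_{y_m},f_{D^m}(\theta^0,x_m)\rangle\ne0$.

Fix such a point. We prove equivalence there. Hold the unobserved parameters fixed, put $q=|\Omega|$, and let $w^0\in\mathbb R^q$ be the observed part of $\theta^0$.

**Step 1: The competitor is constant on a submanifold.** Put $\xi^0=\nabla_X\Lambda_s(w^0,X)$. The derivative of $w\mapsto\nabla_X\Lambda_s(w,X)$ is $J_s^T$, which has rank $n$ near $w^0$. Let $\mathcal F$ be a small connected neighborhood of $w^0$ in the level set

$$\{w:\nabla_X\Lambda_s(w,X)=\xi^0\}.$$

It is an analytic manifold of dimension $k=q-n$, and its tangent space is $\ker J_s^T$.

Differentiate (2) with respect to $X$ and with respect to $w$:

$$J_s=J_{s'}\,\partial_XX',\qquad \nabla_w^2\Lambda_s-\nabla_w^2\Lambda_{s'}=J_{s'}\,\partial_wX'.$$

Quantities with index $s'$ are evaluated at $X'$. The first equation shows that $J_{s'}$ is injective and has the same column space as $J_s$. The second shows that $J_{s'}\partial_wX'$ is symmetric.

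If $\nu$ is tangent to $\mathcal F$, then $J_{s'}^T\nu=0$, and so

$$J_{s'}(\partial_wX')\nu=(\partial_wX')^TJ_{s'}^T\nu=0 .$$

Thus $(\partial_wX')\nu=0$, and $X'$ is constant on $\mathcal F$. From now on, both $X$ and $X'$ are fixed vectors, and their observed gradients agree for all $w\in\mathcal F$.

**Step 2: Separating the exponentials from the parameters.** List the logits of both batches as a polynomial map

$$u(w)=(u_1,\dots,u_M,u'_1,\dots,u'_M)\in\mathbb R^{2MK},$$

where $u_m=f_{D^m}(\theta,x_m)$ and $u'_m=f_{D'^m}(\theta,x'_m)$. Put $u^0=u(w^0)$.

Let $\mathcal R$ be the space of rational vectors $\lambda$ for which $\langle\lambda,u\rangle$ is constant on $\mathcal F$. By analyticity, shrinking $\mathcal F$ does not change $\mathcal R$. Let $\mathcal U=\mathcal R^\perp\subset\mathbb R^{2MK}$ and $r=\dim\mathcal U$. Choose an integer matrix $Z$ whose columns form a basis of $\mathcal U$, and define

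$$v(w)=(Z^TZ)^{-1}Z^T\big(u(w)-u^0\big).$$

Then $u=u^0+Zv$ on $\mathcal F$. No nontrivial rational combination of $v_1,\dots,v_r$ is constant on $\mathcal F$. Indeed, if $\langle\mu,v\rangle$ is constant and $\mu$ is rational, then $Z(Z^TZ)^{-1}\mu$ lies in both $\mathcal R$ and $\mathcal R^\perp$, so $\mu=0$.

For $t\in(0,\infty)^r$, let $g(t)$ and $g'(t)$ be the loss vectors of the two batches computed from the logits $u^0+Z\log t$. They are rational functions of $t$, because $Z$ is integral. Consider the $n$ equations

$$\xi_s\big(w,g(t)\big)=\xi^0\tag{4}$$

in the unknowns $(w,t)$. At $(w^0,\mathbf 1)$, their derivative with respect to $w$ is $B_s^T$, which has rank $n$ by (G1). Choose $n$ coordinates $w_I$ for which this derivative is invertible. Near $(w^0,\mathbf 1)$, the solutions form a connected analytic graph $\mathcal Y$ over a box in the other $k+r$ coordinates.

By (1), after shrinking $\mathcal F$, the graph $\mathcal Y$ contains

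$$\widehat{\mathcal F}=\{(w,e^{v(w)}):w\in\mathcal F\}.$$

*Claim: every polynomial in $(w,t)$ that vanishes on $\widehat{\mathcal F}$ vanishes on $\mathcal Y$.*

Both sets are connected analytic manifolds, so their rings of polynomial functions are finitely generated integral domains. Restriction maps the ring of $\mathcal Y$ onto the ring of $\widehat{\mathcal F}$.

On $\mathcal Y$, the $n$ functions $w_I$ satisfy the equations (4). These are polynomial in $w_I$, with coefficients rational in the other coordinates, and their Jacobian determinant in $w_I$ is nonzero. By the Jacobian criterion [19], the $w_I$ are algebraic over the other $k+r$ coordinates. So the ring of $\mathcal Y$ has transcendence degree at most $k+r$.

By Lemma 1, the ring of $\widehat{\mathcal F}$ has transcendence degree at least $k+r$. Taking the quotient of a finitely generated domain by a nonzero prime ideal strictly lowers the transcendence degree. The restriction is therefore injective, which proves the claim.

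**Step 3: Varying the biases.** We apply the claim twice.

First, the $b_H$-component of the gradient equality says that $\sum_mg_m(t)=\sum_mg'_m(t)$ on $\widehat{\mathcal F}$. After clearing denominators, which are positive, the claim extends this to $\mathcal Y$. The graph $\mathcal Y$ has a point over every $t$ near $\mathbf 1$. The identity therefore holds near $\mathbf 1$, and hence for all $t>0$. Equivalently,

$$\sum_mg(\hat u_m,y_m)=\sum_mg(\hat u'_m,y'_m)\qquad\text{for all }(\hat u,\hat u')\in u^0+\mathcal U.\tag{5}$$

Second, for $\lambda\in\mathcal R$, the polynomial $\langle\lambda,u(w)-u^0\rangle$ vanishes on $\widehat{\mathcal F}$, and hence on $\mathcal Y$. The equations (4) do not involve the biases. So $(w^0+\delta,\mathbf 1)\in\mathcal Y$ for every small change $\delta$ of the biases alone, which gives

$$u(w^0+\delta)-u^0\in\mathcal R^\perp=\mathcal U.$$

The left side is linear in $\delta$, so this holds for every change of the biases.

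Write $u_m(b)$ and $u'_m(b)$ for the logits at the weights of $\theta^0$ and an arbitrary bias vector $b$. Combining the last display with (5) yields

$$\sum_mg\big(u_m(b),y_m\big)=\sum_mg\big(u'_m(b),y'_m\big)\qquad\text{for all }b.\tag{6}$$

**Step 4: Matching the samples.** Adding $\beta$ to $b_H$ adds $\beta$ to every logit vector. By (6) and Lemma 4, for each $b$ there is a permutation $\pi$ such that $\Pi u'_{\pi(m)}(b)=\Pi u_m(b)$ for all $m$.

For a given $\pi$, the set of such $b$ is an affine subspace or is empty. Finitely many proper affine subspaces cannot cover a real vector space, so a single $\pi$ works for all $b$. Reorder the competitor so that $\pi$ is the identity. Comparing the parts linear in $b$ and using (G2) gives

$$f_{D'^m}\equiv f_{D^m}\quad\text{for every }m.$$

Now return to $\theta^0$. There $\Pi u'_m=\Pi u_m$, so the two softmax vectors agree and $g_m-g'_m=e_{y'_m}-e_{y_m}$.

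The logits are linear in $(W_H,b_H)$. Pairing the last-layer gradient with $(W_H,b_H)$ therefore gives $\sum_m\langle g_m,u_m\rangle$. Since the last-layer gradients agree and $g'_m\in\mathbf 1^\perp$,

$$\sum_m\langle g_m,u_m\rangle=\sum_m\langle g'_m,u'_m\rangle=\sum_m\langle g'_m,u_m\rangle .$$

By (G3), $y'_m=y_m$ for all $m$. Consequently $g'=g$, and the two batches have the same $B$ and $\gamma$ in (1). Equation (2) becomes $BX=BX'$, and (G1) gives $X'=X$. ∎

### A.3 Proof for Theorem 1

There are finitely many observed sets and finitely many states of size at most $M$. We may therefore discard a null set for each choice of them. First discard the points where some pre-activation vanishes under some pattern, or where some $J_s$ has less than its maximal rank. The first set is null because each pre-activation contains its own bias as a linear term.

**Part (a).** A batch with $\operatorname{rank}B=n$ has a full-rank state. Fix such a state $s$ and any state $s'$ of size $M$. Call $X'$ a *witness* at $(\theta,X)$ if $F_{s'}(\theta,X')=F_s(\theta,X)$ but $(s',X')$ is not equivalent to $(s,X)$. We show that the set $\mathcal E$ of points having a witness is null.

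By Lemma 2(iii), almost all of $\mathbb R^{P+n}$ is covered by countably many open sets $U$ of the following kind. For some set $I$ of $n$ gradient coordinates,

$$\alpha(\theta,X)=\big(\theta,F_s(\theta,X)_I\big)$$

is an analytic diffeomorphism from $U$ onto an open set. Suppose $\mathcal E\cap U$ is not null. Define $\alpha'(\theta,X')=(\theta,F_{s'}(\theta,X')_I)$ on all of $\mathbb R^{P+n}$. Every witness satisfies $\alpha'(\theta,X')=\alpha(\theta,X)$.

By Sard's theorem, $\alpha(\theta,X)$ is a regular value of $\alpha'$ for almost every point of $U$. The regular points of $\alpha'$ are covered by countably many open sets on which $\alpha'$ is a diffeomorphism. So, for one such set $U'$, a non-null set $\mathcal E'\subset\mathcal E\cap U$ has witnesses with $(\theta,X')\in U'$.

On the open set $U\cap\alpha^{-1}(\alpha'(U'))$, the map $(\alpha'|_{U'})^{-1}\circ\alpha$ defines an analytic function $X'(\theta,X)$. It equals the witness on $\mathcal E'$. Some connected component $V$ of this open set meets $\mathcal E'$ in a non-null set. By analyticity, (2) holds throughout $V$. This contradicts Proposition 1, so $\mathcal E$ is null, and we discard it.

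Now let $s'$ have size $M'<M$. Equality of the average gradients would place $\alpha(\theta,X)$ in the image of the smooth map

$$(\theta,X')\mapsto\big(\theta,\tfrac M{M'}F_{s'}(\theta,X')_I\big).$$

Its domain has dimension less than $P+n$, so its image is null. Discarding the preimage of this image in each $U$ completes the proof of (a).

**Part (b).** Suppose no constant works. Choose batches $(X^j,Y^j)$ whose distance from $(X,Y)$ exceeds $j$ times their gradient discrepancy. The distances are bounded, so the discrepancies tend to zero.

Along a subsequence, the batches have a common state $s'$ and $X^j\to X'$. By continuity, $F_{s'}(\theta,X')=F_s(\theta,X)$. Since $(\theta,X)$ has no witness, after a reordering we have $X'=X$, equal labels, and $F_{s'}\equiv F_s$.

The matrix $J_s$ is injective at $(\theta,X)$. Hence, for some $\kappa>0$ and all large $j$,

$$\|F_s(\theta,X^j)-F_s(\theta,X)\|_2\ge\kappa\|X^j-X\|_2 .$$

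This contradicts the choice of the sequence.

**Part (c).** Formula (3) holds for every state, and each $\Sigma_m$ has rank $K-1$. Therefore

$$\operatorname{rank}J_s\le\min\{|\Omega|,\ \operatorname{rank}B+M(K-1)\}<n .$$

Near $X$, both the state and the rank of $J_s$ are constant. By the constant rank theorem, $F_s(\theta,\cdot)$ is constant on a manifold of positive dimension through $X$. ∎

### A.4 Proof for Proposition 2

Split the first layer into $a=\lfloor d_1/d_0\rfloor$ blocks of $d_0$ neurons, and give any leftover neurons the pre-activation $-1$. Take the inputs $x_{ik}=(i,k,0,\dots,0)$ for $1\le i\le a$ and $1\le k\le d_2$.

Give one neuron of block 1 the pre-activation $x^{(2)}$, the second input coordinate. Give every other neuron of block $i'$ the pre-activation $x^{(1)}-i'+\frac12$. Give neuron $k'$ of the second layer the pre-activation $x^{(2)}-k'+\frac12$, which it can read from the distinguished neuron.

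Sample $(i,k)$ then activates exactly the blocks $i'\le i$ and the second-layer neurons $k'\le k$. No pre-activation is zero, so these patterns persist on an open set. Since $a,d_2\ge2$, no neuron is an ExAN.

To see that the state has full rank, we may evaluate $B_s$ at any convenient parameters. Take every block of $W_0$ to be the identity. Take every $g_m$ and every column of $W_2$ to be the same unit vector in $\mathbf 1^\perp$. In the $W_1$-block of $B_s\dot X$, the part in row $k'$ and block $i'$ equals

$$\sum_{i\ge i',\ k\ge k'}\dot x_{ik}^T .$$

If all these sums vanish, downward induction on $i'+k'$ gives $\dot X=0$. Lemma 2(iii) and Theorem 1(a) finish the proof. ∎

### A.5 Proof for Theorem 2

View $X$ as a $d_0\times M$ matrix. The $W_0$-block of $B_s\dot X$ is $A\dot X^T$. So $\operatorname{rank}A=M$ implies $\operatorname{rank}B=n$, and independent patterns give a full-rank state. By Lemma 2(ii), we may enlarge $\mathcal N$ so that, outside it, $\operatorname{rank}A=M$ exactly when the patterns are independent.

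By Fubini's theorem, there is an affinely independent tuple $X^*$ such that $(\theta^*,X^*)\notin\mathcal N$ for almost every $\theta^*$. Choose an invertible affine map $\varphi$ of $\mathbb R^{d_0}$ with $\varphi(x_m^*)=x_m$ for all $m$. Let $T$ be the invertible linear map of parameter space that composes the first layer with $\varphi$.

For every batch $X'$, the pairs $(\theta,\varphi X')$ and $(T\theta,X')$ have the same pre-activations. Their gradients are related by the invertible matrix $T^T$. Thus $(\theta,X)$ and $(T\theta,X^*)$ have the same patterns and the same $A$, and one batch is determined exactly when the other is. Moreover, $(T\theta,X^*)\notin\mathcal N$ for almost every $\theta$.

Part (b) now follows from Theorem 1(a). The vectors $(x_m,1)$ are linearly independent, so the first-layer gradient has the same rank as $A$. This proves (a).

For (c), let $\Delta\in\mathbb R^{d_0\times M}$ satisfy $W_0\Delta=0$ and $A\Delta^T=0$. Replacing $X$ by $X+\Delta$ changes no pre-activation. Only the gradient of $W_0$ could change, and it changes by $A\Delta^T/M=0$. These matrices form the space $\ker W_0\otimes\ker A$, whose dimension is at least $(d_0-d_1)(M-\operatorname{rank}A)$. ∎

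### A.6 Proof for Proposition 3

**Part (a).** We use Rado's theorem [20]. For subspaces $U_1,\dots,U_k$ of a real vector space, the largest rank of a family $u_i\in U_i$ is

$$\min_{I\subset\{1,\dots,k\}}\Big(k-|I|+\dim\sum_{i\in I}U_i\Big).$$

Identify $\mathbf 1^\perp$ isometrically with $\mathbb R^{K-1}$, and let $v_j$ be the projection of the $j$-th column of $W_1$. Then $A_{jm}=\mathsf D_1[j,m]\langle v_j,g_m\rangle$.

For fixed $v_j$, column $m$ of $A$ ranges over a subspace $U_m$ as $g_m$ varies. By Rado's theorem, rank $M$ is attainable if and only if $\dim\sum_{m\in S}U_m\ge|S|$ for all $S$.

This dimension is the rank of the matrix with rows $\mathsf D_1[j,S]\otimes v_j$. As $v_j$ varies, row $j$ ranges over $\mathsf D_1[j,S]\otimes\mathbb R^{K-1}$. By Rado's theorem again, the largest rank is

$$\min_I\big(d_1-|I|+(K-1)\operatorname{rank}\mathsf D_1[I,S]\big).$$

Generic $v_j$ attain this value for all $S$ simultaneously, which proves the criterion.

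For $K=2$, the matrix $A$ is $\mathsf D_1$ with rescaled rows and columns, so the criterion is $\operatorname{rank}\mathsf D_1=M$. For $K>M$, the inequality can fail only when $\mathsf D_1[I,S]=0$, and those cases are Hall's condition.

**Part (b).** A nonzero $M\times M$ minor of $A$ contains a nonzero permutation term, which matches the samples to distinct active neurons. This proves necessity.

For sufficiency, put $\Delta_{H+1}=[g_1,\dots,g_M]$ and $\Delta_l=\mathsf D_l\odot(W_l^T\Delta_{l+1})$, where $\odot$ is the entrywise product. Then $A=\Delta_1$. We choose the weights from the top down, using two observations.

1. If all columns of $\Delta_{l+1}$ are nonzero, take $W_l=a\mathbf 1^T$ with $a$ orthogonal to none of them. Then $\Delta_l$ is $\mathsf D_l$ with its columns scaled by nonzero numbers.
2. If $\Delta_{l+1}$ has rank $M$, then $W_l^T\Delta_{l+1}$ can be any matrix. If layer $l$ satisfies Hall's condition, Hall's theorem provides a matching, and we can make $\Delta_l$ its incidence matrix, of rank $M$.

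For the first sufficient condition, start with nonzero $g_m$. Use observation 1 down to the layer whose table has rank $M$, and observation 2 below it. For the second, start with linearly independent $g_m\in\mathbf 1^\perp$ and use observation 2 throughout. ∎

### A.7 Proof for Corollary 1

Fix a sample and condition on the earlier layers. The pre-activations of the next layer are independent, symmetric and continuous. The number of active neurons in layer $l$ is therefore binomial with parameters $d_l$ and $1/2$.

(a) By Hoeffding's inequality, a given sample activates fewer than $M$ neurons of a given layer with probability at most $\exp(-(d-2M)^2/(2d))$. If none of these $HM$ events occurs, every layer satisfies Hall's condition. Apply Proposition 3(b) and Theorem 2(b).

(b) By orthogonality, the entries of $\mathsf D_1$ are independent fair bits. Complete $\mathsf D_1$ to a $d_1\times d_1$ matrix of independent fair bits. By Komlós's theorem [21], this matrix is nonsingular with probability tending to one as $d_1\to\infty$. In that case $\operatorname{rank}\mathsf D_1=M$.

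The probability that some sample activates no neuron in some later layer is at most $M\sum_{l=2}^H2^{-d_l}$. Apply Proposition 3(b) with $l=1$, followed by Theorem 2(b). ∎
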